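# Binary Gradient Coding with Order-Optimal Load Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how evenly the work can be divided in an exact gradient code whose encoder and decoder only add. Let $n=\ell(s+1)+r$ workers share $n$ data chunks and tolerate $s$ stragglers, where $1\le r\le s$, and put $q=s+1-r$. The maximum load of binary cyclic gradient coding (BCGC) exceeds $s+1$ by $r$, and that of generalized fractional repetition coding (GFRC) by $\lceil r/\ell\rceil$. Both have total load deviation $2rq$, which has been described as minimal. We introduce binary ladder gradient coding (BLGC), which has the same straggler tolerance and total load and also decodes by one summation. Together with new lower bounds, it shows that the least possible excess of the maximum load is $\Theta(\lceil\min\{r/\ell,\,q/\ell^2\}\rceil)$ for all $\ell\ge83$. The least possible total deviation is $\Theta((s+1)\lceil\min\{r,q\}/\ell\rceil)$ for all $\ell\ge1$. In particular, load $s+2$ is achievable for all $n$ beyond $\Theta(s^{3/2})$, compared with $\Theta(s^2)$ for GFRC.

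**Index Terms.** Gradient coding, binary codes, stragglers, load balancing, exact covers, absorbers.

## I. Introduction

In distributed gradient descent, a master must add up partial gradients computed by many workers, some of which may answer late or never. Gradient coding, due to Tandon et al. [9], replicates the data so that any $n-s$ of the $n$ answers determine the sum. With $n$ data chunks, the average worker must then process at least $s+1$ chunks.

Codes with real or complex coefficients give every worker exactly this load [3, 7, 9], but their decoders can magnify rounding and compression errors [2, 6]. In a binary code, each worker sends a plain sum and the master adds some of the messages, so no error is multiplied by a large coefficient. The fractional repetition code (FRC) of [9] is binary and perfectly balanced, but it requires $(s+1)\mid n$. Other works settle for approximate recovery, for instance with block designs [4] or with compression and error feedback [5]. Here recovery is always exact.

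Two binary schemes are known for arbitrary $n=\ell(s+1)+r$. One is GFRC, by Charalambides, Mahdavifar and Hero [1, 2]. The other is BCGC, by Ou-azzou, Kissami and Bergou [6], whose main theorem gives recovery from any $n-s$ workers at the minimal total load $n(s+1)$. Both divide the workers into $s+1$ classes, each holding the data once. The balance of GFRC is the best possible for such codes and, to our knowledge, the best known for any binary code.

We show that the division into classes is what limits the balance. Our scheme, *binary ladder gradient coding* (BLGC), assembles a recovering set from parts selected after the stragglers are known. With $q=s+1-r$ and $r\ge1$, the schemes compare as follows.

| Scheme | Maximum load minus $(s+1)$ | Total load deviation |
|---|---|---|
| BCGC [6] | $r$ | $2rq$ |
| GFRC [1, 2] | $\lceil r/\ell\rceil$ | $2rq$ |
| Optimum over all binary codes (this paper) | $\Theta(\lceil\min\{r/\ell,\,q/\ell^2\}\rceil)$ for $\ell\ge83$ | $\Theta((s+1)\lceil\min\{r,q\}/\ell\rceil)$ |

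Two ingredients come from earlier work. Shifted intervals are the supports of the cyclic schemes in [6, 9]. The idea of reserving a flexible structure to finish an exact cover, and the name *absorber*, come from the method of Rödl, Ruciński and Szemerédi [8] for hypergraph matchings.

The paper makes four contributions.

- **Construction and exact recovery.** BLGC is explicit, stores each chunk exactly $s+1$ times, and finds a recovering set among any $n-s$ workers in $O(n)$ operations.
- **Maximum load.** When $r$ and $q$ are comparable, the excess load falls from order $\lceil s/\ell\rceil$ to order $\lceil s/\ell^2\rceil$. A matching lower bound holds for every binary code.
- **Total deviation.** We determine its optimal order for all $n$ and $s$. It can be smaller than $2rq$ by a factor of order $s$.
- **Small parameters.** The constants of BLGC are large, so it overtakes GFRC only for large $n$. A separate code does so with $35$ workers and extends to every $\ell\ge2$.

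Section II fixes the model, and Section III constructs BLGC. Section IV proves the main theorem and compares the schemes. Compression is discussed in Section V, and the remaining questions in Section VI.

## II. Preliminaries

Write $[n]=\{0,\dots,n-1\}$ and
$$w=s+1,\qquad n=\ell w+r,\qquad q=w-r,\qquad \ell\ge1 .$$
Since FRC is perfectly balanced when $r=0$, we assume $1\le r\le s$ unless stated otherwise.

### A. Binary gradient coding

As in [2, 6], there are $n$ workers and $n$ chunks, with partial gradients $\mathbf g_0,\dots,\mathbf g_{n-1}$. Let $S_i$ be the support of row $i$ of a matrix $\mathbf B\in\{0,1\}^{n\times n}$. Worker $i$ has *load* $|S_i|$ and sends $\sum_{j\in S_i}\mathbf g_j$.

**Definition II.1.** A set $R$ of workers is *recovering* if each chunk belongs to $S_i$ for exactly one $i\in R$. The matrix $\mathbf B$ is a *binary $(n,s)$-code* if every set of $n-s$ workers contains a recovering set.

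The messages of a recovering set add up to the full gradient. We measure imbalance by the maximum load and by the total deviation of [1, 2],
$$L(\mathbf B)=\max_i|S_i|,\qquad d_s(\mathbf B)=\sum_i\big||S_i|-w\big| .$$
Their minima over all binary $(n,s)$-codes are denoted by $L^*(n,s)$ and $d^*(n,s)$.

By Definition II.1,
$$\text{a set of workers that meets every recovering set has at least } w \text{ elements.}\tag{1}$$
In particular, every chunk has at least $w$ holders, so the total load is at least $nw$ [9]. We call a code *tight* if its rows are nonzero and every chunk has exactly $w$ holders. The recovery threshold of a tight code is exactly $n-s$, because the $n-s-1$ workers that do not hold a given chunk send nothing that depends on it.

### B. Class codes

A *class code* is one whose workers can be partitioned into $w$ recovering sets. FRC, GFRC and BCGC are class codes. The next statement is essentially the optimality of GFRC from [1, 2]. We include the proof to show where the classes are used.

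**Proposition II.2.** Every class code has $L(\mathbf B)\ge w+\lceil r/\ell\rceil$ and $d_s(\mathbf B)\ge2rq$. GFRC is tight and attains both bounds.

*Proof.*

1. *Maximum load.* Since $n<(\ell+1)w$, some class has at most $\ell$ workers. One of them has load at least $n/\ell=w+r/\ell$.
2. *Deviation.* A class of $x$ workers contributes at least $|n-wx|$. For integers $x$, convexity gives $|n-wx|\ge r+(q-r)(x-\ell)$, with equality at $\ell$ and $\ell+1$. Summing over the classes gives $wr+(q-r)r=2rq$.
3. *Equality.* GFRC has $r$ classes of size $\ell+1$ and $q$ classes of size $\ell$, and each class divides the chunks as evenly as possible. ∎

## III. Binary Ladder Gradient Coding

The construction has two parts. An *absorber* is a set of chunks whose size is not a multiple of $w$, but which can be partitioned into supports of size close to $w$. It tolerates only a fraction of the stragglers. The *ladder* connects eight absorbers so that the master can always cover everything outside one absorber that has few stragglers.

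### A. Absorbers

A *packing* of a set is a family of pairwise disjoint nonempty subsets, called *tiles*. The following lemma spreads a size discrepancy $y$ over about $J$ tiles, while each packing contains at most one tile of size different from $w$.

**Lemma III.1 (Absorber).** Let $J,u\ge1$ and $y$ be integers with $0<|y|<w$, and put $\Delta=\operatorname{sgn}(y)\lceil|y|/J\rceil$. Every set $F$ of size $(4J+1)w+y$ has a list of at most $5Ju$ packings with the following properties.

1. At most $3Ju$ packings are *special*. A special packing has at most $2J+1$ tiles. One has size $w+\theta$, with $\theta$ between $0$ and $\Delta$ inclusive, and the others have size $w$. Every other packing has at most $4J$ tiles, all of size $w$.
2. If fewer than $Ju$ tiles, counted with multiplicity, are deleted from the list, then some of the remaining tiles partition $F$.

*Proof.* Let $j=\lfloor|y|/|\Delta|\rfloor$. Then $1\le j\le J$, and $y-j\Delta$ lies between $0$ and $\Delta$. Split $F$ as
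$$F=W\sqcup H_1\sqcup\dots\sqcup H_{2J}\sqcup E,\qquad |H_t|=w,\qquad |E|=w+y-j\Delta ,$$
and identify $W$ with the integer interval $[0,\,2Jw+j\Delta)$.

*1) Routes.* A *route* is a sequence $0=i_0,i_1,\dots,i_{2J}=j$ with increments in $\{0,1\}$. It *climbs* at $t$ if $i_t=i_{t-1}+1$. Define the integer intervals
$$I_t(i,i')=[(t-1)w+i\Delta,\ tw+i'\Delta).$$
Since $|\Delta|<w$, the points $tw+i_t\Delta$ increase from $0$ to $|W|$ along any route. Hence the intervals $I_t(i_{t-1},i_t)$ partition $W$.

*2) Tiles.* If $\Delta<0$, let $A_t$ be a subset of $H_t$ of size $|\Delta|$. If $\Delta>0$, let $A_t=[tw,tw+\Delta)\subseteq W$. In the latter case $A_t\subseteq I_t(i,i+1)$ for $0\le i<j$, because $i\Delta<w$. With $\triangle$ denoting symmetric difference, put
$$T_{t,i}=I_t(i,i),\qquad C_{t,i}=I_t(i,i+1)\,\triangle\,A_t,\qquad H'_t=H_t\,\triangle\,A_t .$$
Here $T_{t,i}$ and $C_{t,i}$ are defined only when the corresponding step occurs in some route. For both signs of $\Delta$,
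$$|T_{t,i}|=|C_{t,i}|=w,\qquad |H'_t|=w+\Delta,\qquad C_{t,i}\sqcup H'_t=I_t(i,i+1)\sqcup H_t .$$
Every route therefore gives a partition of $F$. It consists of $E$, the tiles $C_{t,i_{t-1}}$ and $H'_t$ when the route climbs at $t$, and the tiles $T_{t,i_t}$ and $H_t$ when it does not.

*3) Packings.* The list consists of:

- (a) $Ju$ copies of the family of all $T_{t,0}$ and all $H_t$;
- (b) $Ju$ copies of the family of all $T_{t,j}$ and $E$;
- (c) for each $0<i<j$, $u$ copies of the family of all $T_{t,i}$;
- (d) for each $1\le\tau\le2J$, $u$ copies of the family formed by $H'_\tau$ and all $C_{t,i}$ with $i=\lceil\tau/2\rceil-1$ and $t\equiv\tau\pmod2$.

The families (a)–(c) are clearly packings. A family (d) has a single tile if $i\ge j$. Otherwise the intervals $I_t(i,i+1)$ with $t\equiv\tau\pmod 2$ are disjoint, since $\Delta<w$. If $\Delta<0$, the added sets $A_t$ lie outside $W$, are pairwise disjoint and avoid $H'_\tau$. If $\Delta>0$, then $A_\tau\subseteq I_\tau(i,i+1)$, so $A_\tau$ avoids every $C_{t,i}$ in the family. Thus (d) is a packing too.

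There are $(4J+j-1)u\le5Ju$ packings. Declaring (b) and (d) special proves property 1.

*4) Deletions.* Call a tile *lost* if all its copies are deleted. The tiles in (a) and (b) have $Ju$ copies, so none is lost. Every other tile has $u$ copies, so at most $J-1$ are lost.

Suppose that $z$ of the tiles $H'_t$ are lost, and let $t_1<\dots<t_{2J-z}$ be the indices of the others. For $\nu=1,\dots,J-z$, consider the route that climbs exactly at $t_\nu,\dots,t_{\nu+j-1}$. It uses no lost $H'_t$. It uses $C_{t,i}$ only if $t=t_{\nu+i}$, and it uses $T_{t,i}$ with $0<i<j$ only if $t_{\nu+i-1}<t<t_{\nu+i}$. In both cases $(t,i)$ determines $\nu$.

Each of the at most $J-1-z$ other lost tiles thus affects at most one of these $J-z$ routes. Some route is unaffected, which proves property 2. ∎

### B. The encoding scheme

In the rest of this section, $J\ge1$ is an integer and we assume
$$\ell\ge32J+51,\qquad w\ge26J,\qquad r\ge3.\tag{2}$$
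Write
$$w=2m+e,\qquad r=2\rho+e+f,\qquad e,f\in\{0,1\},$$
so that $1\le\rho<m$. Let $u=\lfloor2m/(5J)\rfloor$. Since $2m\ge25J$, we have $u\ge5$, and hence
$$5Ju\le2m<6Ju.\tag{3}$$

The scheme has two variants:
$$(y,a)=(2\rho-w,\ 4J)\qquad\text{or}\qquad (y,a)=(2\rho,\ 4J+1).$$
The first has $|y|\le q+2$ and the second has $|y|\le r$. In both, $0<|y|<w$ and $(4J+1)w+y=aw+2\rho$. Put $a_0=\ell-8a-42$, which is at least $1$ by (2).

**Chunks.** Partition the chunks into the following sets:

- $34$ *ports* $U_0,\dots,U_8$, $V_0,\dots,V_8$, $X_1,\dots,X_8$, $Y_1,\dots,Y_8$, each of size $w$;
- *absorbers* $F_1,\dots,F_8$, each of size $aw+2\rho$;
- sets $Q_1,\dots,Q_8$, each of size $w-2\rho$;
- a set $Z$ of size $a_0w+r$.

The sizes add up to $(42+8a+a_0)w+r=n$.

Order each port, and represent $\mathbb Z_m$ by $\{0,\dots,m-1\}$. For a port $P$ and $v\in\mathbb Z_m$, let $P^-(v)$ be its first $2v$ chunks and $P^+(v)$ the others. For distinct ports, write
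$$\langle P,v;\,P',v'\rangle=P^+(v)\cup P'^-(v').$$

**Cells.** A *cell* is a set of chunks that will be divided among its own $h$ workers. For each *label* $v\in\mathbb Z_m$ we create the cells below, with $p=1,\dots,8$. Here $\chi=1$ if $v<\rho$, and $\chi=0$ otherwise. The size of a cell is $hw+\eta$.

| Cell | Chunks | $h$ | $\eta$ |
|---|---|---|---|
| $\alpha_p(v)$ | $\langle U_{p-1},v;\,X_p,v\rangle$ | $1$ | $0$ |
| $\alpha'_p(v)$ | $\langle X_p,v;\,U_p,v\rangle$ | $1$ | $0$ |
| $\beta_p(v)$ | $\langle U_{p-1},v;\,Y_p,v\rangle$ | $1$ | $0$ |
| $\beta'_p(v)$ | $\langle Y_p,v;\,U_p,v\rangle$ | $1$ | $0$ |
| $\gamma_p(v)$ | $\langle V_p,v;\,X_p,v-\rho\rangle\cup F_p$ | $a+1+\chi$ | $-e\chi$ |
| $\gamma'_p(v)$ | $\langle X_p,v-\rho;\,V_{p-1},v\rangle\cup Q_p$ | $2-\chi$ | $e\chi$ |
| $\delta_p(v)$ | $\langle V_p,v;\,Y_p,v\rangle$ | $1$ | $0$ |
| $\delta'_p(v)$ | $\langle Y_p,v;\,V_{p-1},v\rangle$ | $1$ | $0$ |
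| $\varepsilon_p(v)$ | $F_p\cup Q_p$ | $a+1$ | $0$ |
| $\zeta(v)$, two copies | $\langle V_0,v;\,U_0,v-\rho\rangle\cup Z$ | $a_0+1+\chi$ | $e+f-e\chi$ |
| $\omega(v)$, two copies | $\langle U_8,v;\,V_8,v\rangle$ | $1$ | $0$ |

The last column follows from $2m=w-e$ and
$$|\langle P,v;P',v-\rho\rangle|=w-2\rho+2m\chi,\qquad |\langle P,v-\rho;P',v\rangle|=w+2\rho-2m\chi .$$
The cells in the first four rows are *upper*, and all the others are *lower*. The cells with subscript $p$ form *station* $p$.

**Definition III.2 (BLGC).** The supports are assigned in three steps.

1. Apply Lemma III.1 to each $F_p$. Assign its packings to distinct cells among the $2m$ cells $\gamma_p(v),\varepsilon_p(v)$, which is possible by (3). Each tile becomes the support of one worker of its cell. These cells have at least $4J+1$ workers, so at least one worker remains in each.
2. In every cell, divide the remaining chunks as evenly as possible among the remaining workers.
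3. If $f=1$, divide one copy of $\omega(0)$ evenly between two workers instead of giving it to one. If $e=1$, add an *extra class* of $\ell+1$ workers who divide all $n$ chunks as evenly as possible.

We first count the workers and the copies of each chunk.

**Proposition III.3.** BLGC has $n$ workers, all with nonempty supports, and every chunk has exactly $w$ holders.

*Proof.*

1. *Workers.* For one label, the values of $h$ add up to $8(2a+10)+2(a_0+1+\chi)+2=2\ell+2\chi$. Exactly $\rho$ labels have $\chi=1$. The total is therefore $2m\ell+2\rho+f+e(\ell+1)=n$.
2. *Holders.* For each port $P$, the table uses every $P^+(v)$ twice and every $P^-(v)$ twice. Each of $F_p$, $Q_p$ and $Z$ occurs in two cells per label. Thus every chunk lies in $2m$ cells, with one holder in each. The extra class supplies $e$ more holders.
3. *Nonempty supports.* In step 2, some number $h'\ge1$ of workers share $h'w+\eta-\theta$ chunks. Here $\eta\ge-1$, and we set $\theta=0$ if the cell has no special packing. If it has one, then $h'\ge2J\ge2$ and $\theta<w$. In both cases there are at least $h'$ chunks. The tiles and the supports in step 3 are also nonempty. ∎

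The next theorem gives the recovery guarantee of [6, Theorem III.6(2)] for BLGC. Its proof uses two different ways of matching the upper labels with the lower labels.

**Theorem III.4 (Exact recovery).** In both variants of BLGC, every set of $n-s$ workers contains a recovering set.

*Proof.* Fix $s$ stragglers. If the extra class exists and has no straggler, it is recovering. Otherwise at most $s-e=2m-1$ stragglers belong to cells. Call a cell *intact* if it has no straggler.

*1) Two bundles.* Let the *bundle* $\mathcal B(x,v)$ consist of the upper cells with label $x$ and the lower cells with label $v$. The $m$ bundles $\mathcal B(b-\rho,b)$ partition the cells, and so do the $m$ bundles $\mathcal B(c,c)$. Hence we can fix $b,c\in\mathbb Z_m$ such that $\mathcal B(b-\rho,b)$ and $\mathcal B(c,c)$ contain at most one straggler each.

*2) One station.* At most two stations contain a straggler of these two bundles. By (3), at most five stations contain $Ju$ or more stragglers. As there are eight stations, we can fix a station $p$ of neither kind.

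*3) The other stations.* For $k<p$, put $(x,v)=(b-\rho,b)$. For $k>p$, put $(x,v)=(c,c)$. Each of the two families
$$\{\alpha_k(x),\alpha'_k(x),\delta_k(v),\delta'_k(v),\varepsilon_k(v)\},\qquad
\{\beta_k(x),\beta'_k(x),\gamma_k(v),\gamma'_k(v)\}\tag{4}$$
partitions the set
$$U_{k-1}^+(x)\cup V_{k-1}^-(v)\cup U_k^-(x)\cup V_k^+(v)\cup X_k\cup Y_k\cup F_k\cup Q_k .$$
The two families lie in $\mathcal B(x,v)$ and share no cell, so one of them consists of intact cells. Select its workers. For the same reason, we can select an intact copy of $\zeta(b)$ and an intact copy of $\omega(c)$.

*4) Station $p$.* Select the cells
$$\alpha_p(b-\rho),\qquad \gamma'_p(b),\qquad \delta_p(c),\qquad \beta'_p(c).\tag{5}$$
They are intact by the choice of $p$, and they partition
$$U_{p-1}^+(b-\rho)\cup V_{p-1}^-(b)\cup U_p^-(c)\cup V_p^+(c)\cup X_p\cup Y_p\cup Q_p .$$
All the tiles of $F_p$ belong to workers of station $p$, and fewer than $Ju$ of those workers straggle. By Lemma III.1, we can select responding workers whose tiles partition $F_p$.

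*5) Exact cover.* The sets $X_k,Y_k,F_k,Q_k$ and $Z$ have each been covered once. The parts $U_k^-$ and $V_k^+$ come from station $k$, or from $\zeta(b)$ if $k=0$. The parts $U_k^+$ and $V_k^-$ come from station $k+1$, or from $\omega(c)$ if $k=8$.

For $k<p$, both parts of $U_k$ are taken at $b-\rho$ and both parts of $V_k$ at $b$. For $k\ge p$, all four parts are taken at $c$. The parts are complementary in every case, so the selected workers form a recovering set. ∎

**Decoding.** The proof is the following procedure.

1. Return the extra class if it exists and is complete.
2. Count the stragglers in each cell, bundle and station, and choose $b$, $c$ and $p$.
3. Select the cells (5), intact copies of $\zeta(b)$ and $\omega(c)$, and an intact family (4) at each other station.
4. Test the routes of Lemma III.1 in $F_p$ until one has no lost tile, and select one responding worker for each of its tiles.

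**Complexity.** The counts take $O(n)$ operations. At most $J$ routes of length $2J$ are tested, and $J^2\le n$ by (2). The recovering set is thus found in $O(n)$ operations, after which the master adds its messages.

### C. Load distribution

The discrepancy $y$ is divided twice. A tile carries about $|y|/J$ of it, and that amount is compensated by at least $2J$ other workers in the cell of the tile.

**Proposition III.5.** Both variants satisfy $d_s(\mathbf B)\le22w\lceil|y|/J\rceil$. The variant with $y<0$ also satisfies
$$L(\mathbf B)\le w+\left\lceil\frac{|y|}{2J^2}\right\rceil .$$

*Proof.* Recall that in step 2 of Definition III.2, $h'$ workers share $h'w+\eta-\theta$ chunks as evenly as possible.

*1) Maximum load.* Let $y<0$. All tiles then have size at most $w$. A cell with a special packing has $h'\ge2J$, $\eta\le0$ and $-\theta\le|\Delta|$. Its loads are therefore at most
$$w+\lceil|\Delta|/(2J)\rceil=w+\lceil|y|/(2J^2)\rceil .$$
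Every other cell has $\theta=0$ and $\eta\le h'$, where for $\zeta(v)$ we use $a_0\ge1$. Its loads are at most $w+1$. The loads created in step 3 are at most $w$.

*2) Deviation.* The $h'$ loads in a cell differ by at most one, so they are all at least $w$ or all at most $w$. Before step 3, the cell thus contributes $|\theta|+|\eta-\theta|\le2|\theta|+|\eta|$.

By (3), there are at most $24Ju\le5w$ special packings, so the terms $2|\theta|$ add up to at most $10w|\Delta|$. The terms $|\eta|$ add up to at most $16m+4m\le10w$. Dividing $\omega(0)$ adds $w$, and the extra class adds $q<w$. The total is at most $10w|\Delta|+12w\le22w|\Delta|$. ∎

## IV. Optimal Load and Comparison with GFRC and BCGC

We can now state the main result. Its lower bounds assume nothing about the total load or the structure of the code.

**Theorem IV.1 (Load imbalance of binary gradient codes).** Let $n=\ell w+r$, with $w=s+1$, $\ell\ge1$ and $1\le r\le s$. Put $q=w-r$ and $\mu=\min\{r,q\}$.

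1. Every binary $(n,s)$-code satisfies
$$L(\mathbf B)\ge w+\left\lceil\min\left\{\frac r\ell,\ \frac q{\ell(\ell+1)}\right\}\right\rceil,\qquad
d_s(\mathbf B)\ge w\left\lceil\frac\mu{\ell+1}\right\rceil .$$
2. If $\ell\ge83$, there is an explicit tight binary $(n,s)$-code with
$$L(\mathbf B)\le w+\left\lceil\min\left\{\frac r\ell,\ \frac{512\,(q+2)}{(\ell-82)^2}\right\}\right\rceil .$$
3. For every $\ell\ge1$, there is an explicit tight binary $(n,s)$-code with $d_s(\mathbf B)\le2552\,w\lceil\mu/\ell\rceil$.

Consequently, with absolute implied constants,
$$L^*(n,s)-w=\Theta\!\left(\left\lceil\min\left\{\frac r\ell,\frac q{\ell^2}\right\}\right\rceil\right)\quad(\ell\ge83),\qquad
d^*(n,s)=\Theta\!\left(w\left\lceil\frac\mu\ell\right\rceil\right)\quad(\ell\ge1).$$

*Proof.*

*Part (1).* The loads in a recovering set add up to $n$. If the set has at most $\ell$ workers, one of them has load at least $w+r/\ell$. If it has at least $\ell+1$, one of them has load at most $w-q/(\ell+1)$. By (1), at least $w$ workers deviate from $w$ by at least $\mu/(\ell+1)$. Loads are integers, so the bound on $d_s$ follows.

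For the maximum load, we may assume $L(\mathbf B)<w+r/\ell$. Then every recovering set has at least $\ell+1$ workers. By (1), at least $w$ workers have load at most $w-q/(\ell+1)$. Hence
$$nw\le\sum_i|S_i|\le w\Big(w-\frac q{\ell+1}\Big)+(n-w)L(\mathbf B).$$
This rearranges to $(n-w)(L(\mathbf B)-w)\ge wq/(\ell+1)$. Since $0<n-w<\ell w$, we obtain $L(\mathbf B)-w\ge q/(\ell(\ell+1))$.

*Part (2).* If $r\le\ell$, GFRC has maximum load $w+1$, which suffices. Otherwise let $J=\lfloor(\ell-51)/32\rfloor\ge1$. Then $w>r>\ell>26J$, so (2) holds. By Proposition III.3 and Theorem III.4, the variant of BLGC with $y<0$ is a tight binary $(n,s)$-code. Since $|y|\le q+2$ and $J\ge(\ell-82)/32$, Proposition III.5 gives
$$L(\mathbf B)\le w+\left\lceil\frac{512(q+2)}{(\ell-82)^2}\right\rceil .$$
Take the better of this code and GFRC.

*Part (3).* If $\ell\le82$ or $\mu\le12$, GFRC suffices, because $2rq\le2w\mu\le164\,w\lceil\mu/\ell\rceil$. Otherwise $r\ge13$ and $w\ge26$, and (2) holds with
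$$J=\min\{\lfloor(\ell-51)/32\rfloor,\ \lfloor w/26\rfloor\}\ge1 .$$
Choose a variant of BLGC with $|y|\le\mu+2$. If $J$ equals the first term of the minimum, then $\ell\le114J$, so
$$\lceil|y|/J\rceil\le\lceil\mu/J\rceil+2\le116\lceil\mu/\ell\rceil .$$
If $J$ equals the second term, then $|y|<w<52J$, so $\lceil|y|/J\rceil\le52$. Proposition III.5 now gives the claim, as $22\cdot116=2552$. ∎

**Remark IV.2.** The deviation $2rq$ of BCGC and GFRC is called minimal in [6, Remark III.13], following [2]. By Proposition II.2 this holds among class codes, but it fails among all binary codes. For example, when $r=q=w/2$ and $\ell\ge w$, class codes have deviation at least $w^2/2$, whereas $d^*(n,s)=\Theta(w)$.

When $(s+1)\nmid n$, part (1) shows that the maximum load is at least $s+2$. The theorem also determines how many workers guarantee this value.

**Corollary IV.3.** Let $n_0(s)$ be the least $N>s$ such that $L^*(n,s)\le s+2$ for all $n\ge N$. Then $n_0(s)=\Theta(s^{3/2})$. For class codes and $s\ge2$, the corresponding threshold is $s(s+1)$.

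*Proof.*

1. *Upper bound.* If $\ell\ge82+\sqrt{512(s+2)}$, use Theorem IV.1(2), or FRC when $r=0$.
2. *Lower bound.* For $w\ge16$, take $\ell=\lfloor\sqrt w/2\rfloor$ and $r=\lfloor w/2\rfloor$. Then $r>\ell$ and $q>\ell(\ell+1)$, so Theorem IV.1(1) gives $L^*(n,s)\ge s+3$ at a value $n>\ell w$.
3. *Class codes.* By Proposition II.2, load at most $s+2$ is possible exactly when $r\le\ell$. The last failure is at $\ell=s-1$ and $r=s$, that is, at $n=s(s+1)-1$. ∎

Class codes are already suboptimal at small sizes, as the next example shows.

**Example IV.4 ($n=35$, $s=11$).** Place five chunks on each point of the Fano plane. Give each of the $7$ lines to two workers, and each of the $21$ pairs of points to one worker. Every chunk has $3\cdot2+6=12$ holders. The maximum load is $15$, compared with $18$ for GFRC and $23$ for BCGC.

To check recovery, let $\Lambda_1,\Lambda_2,\Lambda_3$ be the lines through a point $c$. A worker holding one of these lines, together with the workers holding the pairs $\Lambda_i\setminus\{c\}$ of the other two, forms a recovering set. Let a straggler holding a line pay $1/3$ to each of its points. Let a straggler holding a pair pay $1$ to the third point on the line through that pair.

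Suppose that the stragglers meet all the recovering sets just described at $c$. There are three cases.

- At least two of the three pair workers straggle. Then $c$ receives at least $2$.
- Exactly one pair worker straggles. Both workers of its line must straggle too, so $c$ receives at least $5/3$.
- No pair worker straggles. All six line workers must straggle, so $c$ receives $2$.

Blocking recovery at all seven points therefore takes at least $\lceil35/3\rceil=12$ stragglers.

**Remark IV.5 (Every $\ell\ge2$).** Put $N=3\ell+1$, $w=12N$ and $n=(12\ell+11)N$, and divide the chunks into $N$ equal parts. Use seven parts as the points of Example IV.4, replacing each worker by $N$ copies. Group the other parts into $\ell-2$ triples, and give each triple to $w$ workers. There are $35N+(\ell-2)w=n$ workers, and blocking either the Fano part or a triple takes at least $w$ stragglers. The maximum load is $3n/(3\ell+1)<n/\ell$, which no class code attains.

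No such gain is possible for $\ell=1$. If no worker holds all the chunks, then every recovering set contains both a holder and a non-holder of chunk $0$, and (1) gives $n\ge2w$. Thus $L^*(n,s)=n$ when $\ell=1$.

## V. Compatibility with Gradient Compression

The convergence bound for contractive compressors in [6, Proposition IV.7] requires two things of the code. The matrix must be binary with nonzero rows, and the master must add the compressed messages of a recovering set in each round. All the codes above meet these requirements, so that bound applies to them unchanged.

Under compression, the decoded update depends on the partition of the chunks given by the recovering set. For $\ell\ge2$, BCGC offers $s+1$ distinct partitions [6, Proposition IV.10]. BLGC offers more.

**Proposition V.1.** The recovering sets of BLGC induce at least $\lfloor(s+1)/2\rfloor^2$ distinct partitions of the chunks.

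*Proof.* Without stragglers, the proof of Theorem III.4 applies with $p=1$ and any $(b,c)\in\mathbb Z_m^2$. The resulting partition has $\alpha_1(b-\rho)$ and $\beta'_1(c)$ as blocks. The sets $\alpha_1(v)$ are distinct and all contain the last chunk of $U_0$, so the partition determines $b$. Likewise, the sets $\beta'_1(v)$ are distinct and all contain the last chunk of $Y_1$, so it determines $c$. ∎

## VI. Conclusion

Exact recovery by one summation, at minimal total load, does not require $s+1$ classes of workers. Without them, the excess of the maximum load and the total deviation can both be reduced by unbounded factors, and Theorem IV.1 gives their optimal orders.

Two questions remain open. The constants in the upper and lower bounds are far apart. For $2\le\ell\le82$, GFRC matches our lower bound on the excess load up to a constant when $q$ is at least a fixed fraction of $s$, but we have not determined the order when $q=o(s)$.
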